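# THE SAFE PENALTY WEIGHT FOR THE PENALIZED FISCHER-BURMEISTER FUNCTION ON SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kum and Lim [9] added the penalty $a_+\circ b_+$ to the generalized Fischer-Burmeister (FB) function in order to obtain bounded level sets. We ask how large the weight $\tau$ of this penalty may be if stationary points of the merit function are to be solutions. For the FB exponent $p=2$ and an affine, 1-Lipschitz, $\mu$-strongly monotone mapping $F$, we prove that $\tau\|F(0)\|\le10^{-5}\mu^{3/2}$ suffices on every symmetric cone. As $\mu\to0$, the order $\mu^{3/2}$ is best possible on every nonpolyhedral symmetric cone. For continuously differentiable nonlinear $F$, the same condition suffices on the level set through the origin, and this restriction cannot be removed. The proof rests on a trace inequality and a cancellation of commutators.

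## 1. INTRODUCTION

Let $V$ be a Euclidean Jordan algebra with cone of squares $\overline\Omega$, and write $x\succeq0$ for $x\in\overline\Omega$. Given a continuously differentiable mapping $F:V\to V$, the symmetric cone complementarity problem (SCCP) asks for a point $x$ with

$$x\succeq0,\qquad F(x)\succeq0,\qquad\langle x,F(x)\rangle=0.\tag{1.1}$$

Second-order cone and semidefinite complementarity problems are the main nonpolyhedral cases. For $p>1$ and $\tau\ge0$, consider the penalized generalized FB function

$$\psi_{p,\tau}(a,b)=a+b-(|a|^p+|b|^p)^{1/p}+\tau\,a_+\circ b_+\tag{1.2}$$

and the associated merit functions

$$G_{p,\tau}(a,b)=\tfrac12\|\psi_{p,\tau}(a,b)\|^2,\qquad\theta_{p,\tau}(x)=G_{p,\tau}(x,F(x)).\tag{1.3}$$

A descent method for $\theta_{p,\tau}$ needs two properties: the level sets should be bounded, and the stationary points should solve (1.1).

The penalty was introduced for the first purpose by Chen, Chen and Kanzow [2], on the nonnegative orthant with $p=2$. There the second property holds for monotone $F$ whatever the weight. Without the penalty, and again for $p=2$, the second property is known for monotone problems on semidefinite cones [14], second-order cones [3] and all symmetric cones [10].

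Penalized functions were carried over to nonpolyhedral cones in [4, 8, 11]. In particular, Pan, Chen, Kum and Lim [11] obtained bounded level sets and local quadratic convergence of a Newton method on second-order cones, and observed that the merit function is not continuously differentiable. For all $p>1$, Kum and Lim [9] proved that $\psi_{p,1}$ is a complementarity function on the second-order cone and that $\theta_{p,1}$ has bounded level sets when $F$ is an $R_{01}$-function. They proposed this as the first step of a merit function theory. We know of no earlier theorem giving the second property for (1.3) with $\tau>0$ on a nonpolyhedral cone.

The two parts of (1.2) have different degrees of homogeneity, and

$$\psi_{p,\tau}(\lambda a,\lambda b)=\lambda\,\psi_{p,\lambda\tau}(a,b)\qquad(\lambda>0).\tag{1.4}$$

Thus the choice $\tau=1$ in [9] amounts to a choice of units. This suggests the question of the present paper: *how large may the weight be, relative to the data, if stationary points are to be solutions?*

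For $0<\mu\le1$, let $\mathcal F_\mu$ be the class of continuously differentiable mappings satisfying

$$\|F'(x)h\|\le\|h\|,\qquad\langle h,F'(x)h\rangle\ge\mu\|h\|^2\qquad(x,h\in V).$$

The first condition is a normalization, since dividing $F$ by its Lipschitz constant does not change (1.1). Our answer for $p=2$ is the condition

$$\tau\|F(0)\|\le10^{-5}\mu^{3/2}.\tag{1.5}$$

If $F\in\mathcal F_\mu$ is affine and (1.5) holds, then every Clarke subgradient $g\in\partial\theta_{2,\tau}(x)$ at every point $x$ satisfies

$$\|g\|\ge\frac{\mu}{100}\,\|\psi_{2,\tau}(x,F(x))\|.\tag{1.6}$$

For nonlinear $F\in\mathcal F_\mu$, the same is true wherever $\theta_{2,\tau}(x)\le\theta_{2,\tau}(0)$ (Theorem 3.5). The constants do not depend on the cone.

We then show that this result is sharp on every nonpolyhedral symmetric cone. If $10^{-5}$ is replaced by a sufficiently large absolute constant, it fails for all small $\mu$, even for convex quadratic programs (Theorem 3.9). For nonlinear mappings, the restriction to a level set is necessary however small the positive weight is (Theorem 3.10). Both constructions work for every $p>1$.

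## 2. EUCLIDEAN JORDAN ALGEBRAS

Our general reference is [6]. We write $e$ for the identity, $n$ for the rank and $L(x)y=x\circ y$. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, for which each $L(x)$ is self-adjoint.

If $x=\sum\lambda_ic_i$ is a spectral decomposition, then $f(x)=\sum f(\lambda_i)c_i$ and $\|x\|_\infty=\max|\lambda_i|$. In particular, $x=x_+-x_-$, $|x|=x_++x_-$ and $x_+\circ x_-=0$. The eigenvalues of $L(x)$ are among the numbers $(\lambda_i+\lambda_j)/2$. Hence $L(x)$ is positive (semi)definite when $x$ is, and $\|x\circ y\|\le\|x\|_\infty\|y\|$. We also use the Löwner-Heinz inequality: $0\preceq x\preceq y$ implies $x^{1/2}\preceq y^{1/2}$.

**Lemma 2.1** (see [13]). *Let $f$ be real analytic near the eigenvalues of $x$. Then $y\mapsto f(y)$ is analytic near $x$, and its derivative at $x$ multiplies the $(i,j)$ Peirce component by the divided difference of $f$ at $\lambda_i,\lambda_j$. A simple eigenvalue and its primitive idempotent $c$ depend analytically on $x$, and the derivative of that eigenvalue is $\langle c,\cdot\rangle$.*

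For invertible $x$, we denote the derivative of $y\mapsto y_+$ at $x$ by $J_x$. It is self-adjoint and has norm at most one.

**Lemma 2.2.** *The subalgebra generated by $e$ and two elements $a,b$ can be realized as a unital Jordan algebra of block diagonal real symmetric matrices, with $x\circ y=(xy+yx)/2$ and $\langle x,y\rangle=\operatorname{Tr}(xy)$. Here $\operatorname{Tr}$ is a sum of the traces of the blocks with positive weights.*

*Proof.* The subalgebra is special by the Shirshov-Cohn theorem [7]. By the classification of simple Euclidean Jordan algebras, each of its simple ideals is therefore a unital subalgebra of an algebra of real symmetric matrices. Distinct simple ideals are orthogonal, and two associative inner products on a simple algebra are proportional [6, Chapter III]. ∎

In this realization, juxtaposition denotes the matrix product. We put $\|X\|^2=\operatorname{Tr}(X^TX)$ for nonsymmetric block diagonal matrices as well.

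Finally, suppose that $\overline\Omega$ is nonpolyhedral. Then $V$ has a simple ideal of rank at least two. By [6, Chapter IV], there are orthogonal primitive idempotents $c_1,c$ and an element $v$ of their joint Peirce space with $v^2=c_1+c$. The span of $c_1,c,v$ is a subalgebra isomorphic to the real symmetric $2\times2$ matrices, through

$$x_1c_1+x_2c+x_3v\ \longleftrightarrow\ \begin{pmatrix}x_1&x_3\\x_3&x_2\end{pmatrix}.\tag{2.1}$$

## 3. MAIN RESULTS

We first treat $p=2$. Fix $\tau\ge0$, write $G=G_{2,\tau}$, and for $a,b\in V$ put

$$z=(a^2+b^2)^{1/2},\quad\phi=a+b-z,\quad w=a_+\circ b_+,\quad r=\phi+\tau w,\quad R=\|z\|_\infty.$$

Since $|a|,|b|\preceq z$, we have $\|a\|_\infty,\|b\|_\infty\le R\le\|z\|$. Moreover, $\|z\|^2=\|a\|^2+\|b\|^2$.

**Lemma 3.1.** *For all $a,b\in V$,*

(i) $\|w\|\le7R\|r\|$;

(ii) $\langle a,b\rangle\le7\|z\|\|r\|$;

(iii) $\langle r,\phi+2\tau w\rangle\ge\frac12\|r\|^2$.

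*Proof.* We have $\langle a_-,w\rangle=\langle b_-,w\rangle=0$. As in [9, Proposition 3.8],

$$\langle-a_-,r\rangle=\|a_-\|^2+\langle a_-,z-b\rangle\ge\|a_-\|^2,$$

and likewise for $b$. Hence

$$\|a_-\|\le\|r\|,\qquad\|b_-\|\le\|r\|.\tag{3.1}$$

Let $z_0=(a_+^2+b_+^2)^{1/2}$, $\phi_0=a_++b_+-z_0$ and $k=\frac12(a_++b_++z_0)$. Then $w=k\circ\phi_0$. Since $0\preceq z_0\preceq z$, the Powers-Størmer argument [12] gives

$$\|z-z_0\|^2\le\langle z-z_0,z+z_0\rangle=\|a_-\|^2+\|b_-\|^2\le2\|r\|^2.$$

Now

$$(I+\tau L(k))\phi_0=r+a_-+b_-+(z-z_0),$$

and $L(k)$ is positive semidefinite. Therefore $\|\phi_0\|\le(3+\sqrt2)\|r\|$. Part (i) follows from $\|k\|_\infty\le\frac32R$.

For (ii), use $\|k\|\le\frac12(1+\sqrt2)\|z\|$ in

$$\langle a,b\rangle\le\langle a_+,b_+\rangle+\langle a_-,b_-\rangle\le\langle k,\phi_0\rangle+\|z\|\|r\|.$$

Finally, $\langle\phi,w\rangle=\langle\phi_0,k\circ\phi_0\rangle-\langle z-z_0,w\rangle\ge-\sqrt2\|r\|\|w\|$. Thus

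$$\langle r,\phi+2\tau w\rangle=\|r\|^2+\tau\langle\phi,w\rangle+\tau^2\|w\|^2\ge\tfrac12\|r\|^2.\qquad∎$$

The next trace inequality refines the inequality $L(z)^2\ge L(a)^2+L(b)^2$, which is familiar from the analysis of the FB function.

**Lemma 3.2.** *Let $a,b,u$ be real symmetric matrices, and suppose that $z=(a^2+b^2)^{1/2}$ is invertible. Then*

$$\|z\circ u\|^2-\|a\circ u\|^2-\|b\circ u\|^2\ge2\operatorname{Tr}(a_+ua_-u)+2\operatorname{Tr}(b_+ub_-u)\ge0.$$

*The same holds for the weighted traces of Lemma 2.2.*

*Proof.* It suffices to treat one block. We have

$$2\|x\circ u\|^2=\operatorname{Tr}(x^2u^2)+\operatorname{Tr}(xuxu),\qquad\operatorname{Tr}(|x|u|x|u)-\operatorname{Tr}(xuxu)=4\operatorname{Tr}(x_+ux_-u).$$

So the claim reduces to

$$\operatorname{Tr}(|a|u|a|u)+\operatorname{Tr}(|b|u|b|u)\le\operatorname{Tr}(zuzu).$$

This follows from the Lieb-Ando concavity theorem [1], but we include a direct proof. Let $T(Y)=|a|Y|a|+|b|Y|b|$, and let $\mathcal L,\mathcal R$ be left and right multiplication by $z$. For all square matrices $X,Y$,

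$$|\langle X,T(Y)\rangle|\le\|aX\|\|Ya\|+\|bX\|\|Yb\|\le\|zX\|\|Yz\|.$$

Thus $\mathcal L^{-1}T\mathcal R^{-1}$ is a contraction. It is similar to the self-adjoint operator $(\mathcal{LR})^{-1/2}T(\mathcal{LR})^{-1/2}$, so $T\le\mathcal{LR}$. ∎

Suppose that $a$ and $b$ are invertible, and set

$$u=L(z)^{-1}r,\quad\xi=a\circ u,\quad\zeta=b\circ u,\quad\pi_a=J_a(b_+\circ r),\quad\pi_b=J_b(a_+\circ r).$$

All of these lie in the subalgebra generated by $e,a,b$, so we may compute with them as matrices. Differentiating $z^2=a^2+b^2$, we obtain

$$\nabla_aG=r-\xi+\tau\pi_a,\qquad\nabla_bG=r-\zeta+\tau\pi_b.\tag{3.2}$$

By Lemmas 3.2 and 2.1,

$$\|\xi\|^2+\|\zeta\|^2\le\|r\|^2,\qquad\|\pi_a\|,\|\pi_b\|\le R\|r\|.\tag{3.3}$$

Moreover, $\langle\nabla_aG,\nabla_bG\rangle=Q+\tau X+\tau^2\langle\pi_a,\pi_b\rangle$, where

$$Q=\langle r-\xi,r-\zeta\rangle,\qquad X=\langle r-\xi,\pi_b\rangle+\langle r-\zeta,\pi_a\rangle.$$

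Note that

$$2Q=\|r-\xi-\zeta\|^2+\|r\|^2-\|\xi\|^2-\|\zeta\|^2\ge0.\tag{3.4}$$

The obvious estimate $|X|\le4R\|r\|^2$ would lead only to the order $\mu^2$ in (1.5). The key point is that $X$ is small whenever $Q$ and $\tau R$ are.

**Lemma 3.3.** *If $a$ and $b$ are invertible, then*

$$|X|\le28R\|r\|\sqrt Q+7\tau R^2\|r\|^2.\tag{3.5}$$

*Proof.* Put $\alpha=z-b=a-\phi$ and $\beta=z-a=b-\phi$. Then

$$0\preceq\alpha,\beta\preceq2Re,\qquad\alpha\beta+\beta\alpha=\phi^2,\qquad r-\xi=\beta\circ u,\qquad r-\zeta=\alpha\circ u.$$

Expanding $Q$, as in the unpenalized theory [14, 3, 10], gives

$$Q=\tfrac12\|\alpha^{1/2}u\beta^{1/2}\|^2+\tfrac14\|\phi u\|^2.\tag{3.6}$$

In particular, $\|\phi\circ u\|\le\|\phi u\|\le2\sqrt Q$.

We first remove the operators $J_a$ and $J_b$. Let $E_b=J_b(b\circ u)-b_+\circ u$, and define $E_a$ in the same way. In an eigenbasis of $b$, the $(i,j)$ entry of $E_b$ vanishes if the eigenvalues $b_i,b_j$ have the same sign. If $b_i>0>b_j$, the entry is

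$$\frac{b_ib_j}{b_i-b_j}\,u_{ij},$$

whose square is at most $\frac14b_i|b_j|u_{ij}^2$. Hence $\|E_b\|^2\le\frac12\operatorname{Tr}(b_+ub_-u)$. Lemma 3.2 and (3.4) now give $\|E_a\|^2+\|E_b\|^2\le Q/2$, so $\|E_a\|+\|E_b\|\le\sqrt Q$.

We have

$$\langle r-\xi,\pi_b\rangle=\langle b_+\circ u+E_b,\ a_+\circ r\rangle-\langle\phi\circ u,\pi_b\rangle,$$

and a similar identity holds for the other term of $X$. It follows that

$$|X-X_0|\le5R\|r\|\sqrt Q,\qquad X_0:=\langle b_+\circ u,a_+\circ r\rangle+\langle a_+\circ u,b_+\circ r\rangle.\tag{3.7}$$

The first term of $X_0$ equals $\frac12\operatorname{Tr}(a_+ub_+r)+\frac12\operatorname{Tr}(a_+b_+ur)$. When the second term is added, the commutator of $a_+$ and $b_+$ cancels, leaving

$$X_0=\operatorname{Tr}(a_+ub_+r)+\operatorname{Tr}(wur).\tag{3.8}$$

To estimate the first trace, write $aub=\alpha u\beta+\alpha u\phi+\phi ub$. By (3.6),

$$\|a_+ub_+\|\le\|aub\|\le(2\sqrt2+4+2)R\sqrt Q\le9R\sqrt Q.$$

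For the second trace, $\|zu\|^2\le2\|z\circ u\|^2=2\|r\|^2$ gives

$$\|wu\|\le\tfrac R2(\|au\|+\|bu\|)\le\tfrac R{\sqrt2}\|zu\|\le R\|r\|.$$

Substituting $r=\phi+\tau w$ and using Lemma 3.1 (i), we obtain

$$|\operatorname{Tr}(wur)|\le\|w\|\,(\|u\phi\|+\tau\|wu\|)\le14R\|r\|\sqrt Q+7\tau R^2\|r\|^2.$$

Together with (3.7) and (3.8), these estimates prove (3.5). ∎

Since $G$ is not differentiable in general, we need the corresponding estimates for its Clarke subdifferential. Inequality (iii) below is not a convex condition on $(g_a,g_b)$, so it requires an additional argument.

**Proposition 3.4.** *The function $G$ is locally Lipschitz. For all $a,b\in V$ and all $(g_a,g_b)\in\partial G(a,b)$,*

(i) $\|g_b\|\le(2+\tau R)\|r\|$ *and* $\|g_a+g_b\|\ge(2-\sqrt2-2\tau R)\|r\|$;

(ii) $\langle g_a,a\rangle+\langle g_b,b\rangle\ge\frac12\|r\|^2$;

(iii) $\langle g_a,g_b\rangle\ge-441\,\tau^2R^2\|r\|^2$.

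*Proof.* The function $G$ is continuous. By (3.2) and (3.3), its gradient is bounded on bounded sets of invertible pairs. A segment that starts at an invertible pair meets the zero set of the polynomial $\det a\det b$ only finitely often. Hence $G$ is locally Lipschitz.

By [5, Theorem 2.5.1], every element of $\partial G(a,b)$ has the form

$$(g_a,g_b)=(r-\bar\xi+\tau\bar\pi_a,\ r-\bar\zeta+\tau\bar\pi_b).$$

Here the bar denotes a convex combination of finitely many quadruples $(\xi,\zeta,\pi_a,\pi_b)$, each of which is a limit along invertible pairs tending to $(a,b)$. Each quadruple satisfies (3.3) and (3.5), with the same $r$ and $R$. The averaged quadruple also satisfies (3.3), which proves (i).

At an invertible pair, differentiating $G(\lambda a,\lambda b)$ at $\lambda=1$ gives

$$\langle\nabla_aG,a\rangle+\langle\nabla_bG,b\rangle=\langle r,\phi+2\tau w\rangle.$$

This identity passes to limits and convex combinations. So (ii) follows from Lemma 3.1 (iii).

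For (iii), let $Q_*,X_*$ be the quantities $Q,X$ formed from the averaged quadruple. Let $\Delta$ be the average of $\|\xi-\bar\xi\|^2+\|\zeta-\bar\zeta\|^2$. By (3.3) and (3.4),

$$\Delta\le\|r\|^2-\|\bar\xi\|^2-\|\bar\zeta\|^2\le2Q_*.$$

Consequently, the averages $\bar Q,\bar X$ of $Q,X$ satisfy

$$\bar Q\le Q_*+\tfrac12\Delta\le2Q_*,\qquad|X_*-\bar X|\le R\|r\|\sqrt{2\Delta}\le2R\|r\|\sqrt{Q_*}.$$

Averaging (3.5) and using the concavity of the square root, we get

$$|X_*|\le(28\sqrt2+2)R\|r\|\sqrt{Q_*}+7\tau R^2\|r\|^2.$$

Completing the square in $\sqrt{Q_*}$ now gives

$$\langle g_a,g_b\rangle\ge Q_*-\tau|X_*|-\tau^2R^2\|r\|^2\ge-\big((14\sqrt2+1)^2+8\big)\tau^2R^2\|r\|^2.$$

The last constant is less than $441$. ∎

We can now prove our principal result.

**Theorem 3.5.** *Let $V$ be any Euclidean Jordan algebra, let $F\in\mathcal F_\mu$, and let $\tau\ge0$ satisfy $\tau\|F(0)\|\le10^{-5}\mu^{3/2}$. Let $x\in V$, and assume that $F$ is affine or that $\theta_{2,\tau}(x)\le\theta_{2,\tau}(0)$. Then*

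$$\|g\|\ge\frac\mu{100}\|\psi_{2,\tau}(x,F(x))\|\qquad\text{for all }g\in\partial\theta_{2,\tau}(x).$$

*In particular, if such a point $x$ is Clarke stationary, then it solves (1.1).*

*Proof.* Put $(a,b)=(x,F(x))$, $M=F'(x)$ and $q=F(0)$. If $r=0$, then $x$ solves (1.1) by (3.1) and Lemma 3.1 (ii). Suppose that $r\ne0$. By the chain rule [5, Theorem 2.3.10], $g=g_a+M^Tg_b$ for some $(g_a,g_b)\in\partial G(a,b)$.

*Case 1: $\tau R\le\sqrt\mu/150$.* We may assume that $\|g\|\le\|r\|/10$. By Proposition 3.4 (i),

$$\tfrac12\|r\|\le\|g_a+g_b\|\le\|g\|+2\|g_b\|,$$

so $\|g_b\|\ge\|r\|/5$. Proposition 3.4 (iii) then gives

$$\langle g,g_b\rangle\ge\mu\|g_b\|^2-\frac{441}{150^2}\mu\|r\|^2\ge\frac\mu2\|g_b\|^2.$$

Hence $\|g\|\ge\mu\|r\|/10$.

*Case 2: $\tau R>\sqrt\mu/150$.* The assumption on $\tau$ gives

$$\|q\|\le0.0015\,\mu R,\qquad\tau R\|q\|\le10^{-5}\mu R.\tag{3.9}$$

We have $\|b\|\le\|x\|+\|q\|$, so $\|z\|\le\sqrt5\max\{\|x\|,\|q\|\}$. By (3.9), the maximum must be $\|x\|$. Strong monotonicity and Lemma 3.1 (ii) yield

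$$\mu\|x\|^2\le\langle x,b-q\rangle\le(7\sqrt5\|r\|+\|q\|)\|x\|.$$

Thus $\mu\|z\|\le35\|r\|+\sqrt5\|q\|$, and by (3.9),

$$\mu\|z\|\le36\|r\|.\tag{3.10}$$

In particular, $\|r\|>2\|q\|$. Since $\psi_{2,\tau}(0,q)=-2q_-$, this means that $\theta_{2,\tau}(x)>\theta_{2,\tau}(0)$. So $F$ is affine, and $Mx=b-q$. By Proposition 3.4 (i), (ii), together with (3.9) and (3.10),

$$\langle g,x\rangle=\langle g_a,a\rangle+\langle g_b,b\rangle-\langle g_b,q\rangle\ge\tfrac12\|r\|^2-(2+\tau R)\|q\|\|r\|\ge0.39\|r\|^2.$$

As $\|x\|\le36\|r\|/\mu$, we conclude that $\|g\|\ge\mu\|r\|/100$. ∎

We turn to sharpness. From now on, $p>1$ is arbitrary and $\overline\Omega$ is nonpolyhedral. With $c_1,c,v$ as in (2.1), put

$$d=c_1+n^{-1/2}(e-c_1-c).$$

Then $d\succeq0$, $\|d\|^2\le2$, and $0$ is a simple eigenvalue of $d$ with idempotent $c$. We magnify the merit function near the complementary pair $(d,0)$. For $s>0$, $t\ge0$ and invertible $B\in V$, define

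$$\rho(s,B)=s+\langle c,B\rangle-\big(s^p+\langle c,|B|^p\rangle\big)^{1/p},$$

$$N_t(B)=\tfrac12\|B-\langle c,B\rangle c+t\,d\circ B_+\|^2,\qquad H_t(s,B)=\tfrac12\rho(s,B)^2+N_t(B).$$

**Lemma 3.6.** *As $\varepsilon\downarrow0$,*

$$\varepsilon^{-2}G_{p,t}(d+\varepsilon A,\varepsilon B)\longrightarrow H_t(\langle c,A\rangle,B),$$

*together with all derivatives in $(A,B)$, uniformly on compact subsets of $\{(A,B):\langle c,A\rangle>0,\ B\text{ invertible}\}$.*

*Proof.* For $x$ near $d$ or $d^p$, let $\lambda(x)$ be the smallest eigenvalue, let $c(x)$ be its idempotent, and put $\hat x=x-\lambda(x)c(x)$. These are analytic in $x$. So are $\hat x^{\,p}$ and $\hat x^{1/p}$, by Lemma 2.1 applied to functions that vanish near $0$.

Let $a=d+\varepsilon A$. Then $\lambda(a)=\varepsilon\sigma$, where $\sigma$ is analytic in $(\varepsilon,A)$ and equals $s=\langle c,A\rangle$ at $\varepsilon=0$. In particular, $a_+=a$ for small $\varepsilon>0$. For a small independent parameter $\omega$, put

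$$Z=\hat a^{\,p}+\omega\big(\sigma^pc(a)+|B|^p\big).$$

At $\omega=0$ we have $\lambda(Z)=0$ and $\hat Z^{1/p}=\hat a$. Hence

$$\lambda(Z)=\omega\nu,\qquad\hat Z^{1/p}=\hat a+\omega U,$$

with $\nu$ and $U$ analytic in $(\varepsilon,\omega,A,B)$. At $\varepsilon=\omega=0$ we have $\nu=s^p+\langle c,|B|^p\rangle>0$.

Taking $\omega=\varepsilon^p$ gives $Z=a^p+|\varepsilon B|^p$, and therefore

$$\varepsilon^{-1}\psi_{p,t}(a,\varepsilon B)=B+\sigma c(a)-\nu^{1/p}c(Z)-\varepsilon^{p-1}U+t\,a\circ B_+.$$

The right side converges, with all derivatives in $(A,B)$, to

$$\rho(s,B)c+\big(B-\langle c,B\rangle c+t\,d\circ B_+\big).$$

The two summands are orthogonal because $d\circ c=0$. ∎

**Lemma 3.7.** *Let $B=-md+yc+v$, where $(m,y)$ is $(2,\frac23)$ or $(-\frac12,\frac12)$. For small $t>0$ there are numbers $s_t>0$ such that*

$$\kappa_t=-\partial_sH_t(s_t,B),\qquad g_t=\nabla_BH_t(s_t,B),\qquad\gamma_t=\langle c,g_t\rangle$$

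*have the following properties.*

(i) *$H_t(s_t,B)>0$, and $g_t\to-md+v$ as $t\downarrow0$.*

(ii) *$\kappa_t/t\to\kappa$ and $\gamma_t/t\to\gamma$, where $0<\kappa<\gamma/2$ and $\kappa,\gamma$ do not depend on $V$.*

(iii) *For $(m,y)=(2,\frac23)$, the Hessian of $H_t$ at $(s_t,B)$ is positive definite on $\mathbb R\times V$.*

*Proof.* The element $B$ is the orthogonal sum of $-mn^{-1/2}(e-c_1-c)$ and the matrix

$$\begin{pmatrix}-m&1\\1&y\end{pmatrix}.$$

The eigenvalues of this matrix are $1,-\frac73$ in the first case and $\frac32,-\frac12$ in the second. Hence $B$ is invertible. We have

$$N_t(B)=\tfrac12\|B-\langle c,B\rangle c\|^2+t\langle d,B_+^2\rangle+\tfrac{t^2}2\|d\circ B_+\|^2.\tag{3.11}$$

Let $y$ vary near its given value, and put $\Gamma(y)=\langle d,B_+^2\rangle$. If $\lambda$ is the positive eigenvalue of the matrix and $k=\lambda+m$, then $(1,k)$ is an eigenvector and $y=\lambda-1/k$. Consequently,

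$$\Gamma(y)=\frac{\lambda^2}{1+k^2}+\text{const},\qquad\Gamma'(y)=\frac{2\lambda k^2(1+km)}{(1+k^2)^3}.$$

Thus $\Gamma'=63/500$ in the first case and $\Gamma'=3/16$ in the second. In the first case $(\lambda,k)=(1,3)$, and

$$\frac{d}{d\lambda}\log\Gamma'=\frac1\lambda+\frac2k+\frac m{1+km}-\frac{6k}{1+k^2}=\frac{16}{105}.$$

Since $y$ increases with $\lambda$, we have $\Gamma''>0$ there.

As a function of $(s,y)$, the quantity $\rho(s,B)$ does not depend on $V$. Its partial derivative $\rho_s$ is positive. It tends to $y>0$ as $s\to\infty$. As $s\downarrow0$, it tends to $y-\langle c,|B|^p\rangle^{1/p}$, which is negative by the strict Jensen inequality. So it has a zero $s_0>0$.

Fix a small $\delta>0$, and define $s_t=s_0+O(t)$ by $\rho(s_t,B)=-\delta t$. Then (3.11) gives (i), as well as

$$\kappa_t=\delta\rho_s\,t+O(t^2),\qquad\gamma_t=(\Gamma'-\delta\rho_y)\,t+O(t^2),$$

where the derivatives are taken at $(s_0,B)$. This proves (ii) if $\delta$ is small enough in terms of $p$.

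The Hessian in (iii) is

$$\mathcal H_t=\nabla\rho\otimes\nabla\rho-\delta t\,\nabla^2\rho+\nabla^2N_t,$$

evaluated at $(s_t,B)$. Thus $\mathcal H_t=\mathcal H_0+O(t)$. The operator $\mathcal H_0$ is positive semidefinite, and its kernel is spanned by $\ell=(-\rho_y/\rho_s,\,c)$. Moreover,

$$\langle\ell,\mathcal H_t\ell\rangle\ge t\big(\Gamma''-\delta\,\nabla^2\rho(s_0,B)[\ell,\ell]\big)+O(t^2).$$

The direction $\ell$ involves only $s$ and $y$, so the coefficient of $t$ is positive if $\delta$ is small in terms of $p$. The block of $\mathcal H_t$ on $\ell^\perp$ is uniformly positive definite for small $t$, and the off-diagonal block is $O(t)$. Hence the Schur complement is positive for small $t>0$, which proves (iii). ∎

**Lemma 3.8.** *There is a constant $k_p>0$, depending only on $p$, with the following property. In both cases of Lemma 3.7 and for all small $t>0$, there is a self-adjoint operator $M_t$ on $V$ such that*

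$$M_tg_t=\kappa_tc,\qquad\|M_td\|\le\sqrt2\,t^2,\qquad k_pt^2I\le M_t\le\tfrac9{10}I.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $g_t^\perp$. Since $\langle v,g_t\rangle\to2$, we may define

$$c'=c-\frac{\gamma_t}{\langle v,g_t\rangle}v,\qquad M_t=\frac{\kappa_t}{\gamma_t}\,c\otimes c+\frac14\,c'\otimes c'+t^2\Pi.$$

The vector $c'$ is orthogonal to $g_t$, and both $c$ and $c'$ are orthogonal to $d$. This gives the first two assertions. The upper bound follows from $\kappa/\gamma<\frac12$ and $\|c'\|\to1$.

For the lower bound, suppose that $\langle x,M_tx\rangle\le1$, and let $C$ denote constants depending only on $p$. Then

$$|\langle c,x\rangle|\le C,\qquad|\langle c',x\rangle|\le2,\qquad\|\Pi x\|\le1/t.$$

The first two bounds give $|\langle v,x\rangle|\le C/t$. Write $x=\Pi x+\lambda g_t$ and take the inner product with $v$ to get $|\lambda|\le C/t$. Since $\|g_t\|\le4$ for small $t$, it follows that $\|x\|\le C/t$. ∎

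We call a local minimizer *nondegenerate* if the function is smooth near it and has a positive definite Hessian there.

**Theorem 3.9.** *For each $p>1$ there is a constant $C_p$ with the following property. Let $\overline\Omega$ be nonpolyhedral, let $\mu>0$ be sufficiently small in terms of $V$ and $p$, and let $\tau>0$. Then there is a mapping $F(x)=Mx+q$ in $\mathcal F_\mu$, with $M$ self-adjoint and*

$$\tau\|q\|\le C_p\,\mu^{3/2},$$

*such that $\theta_{p,\tau}$ has a nondegenerate local minimizer $\bar x$ with $0<\theta_{p,\tau}(\bar x)<\theta_{p,\tau}(0)$.*

*Proof.* Use the first case of Lemma 3.7, with $t=(\mu/k_p)^{1/2}$ and $M=M_t$. Put

$$q_\varepsilon=\varepsilon B-M(d+\varepsilon s_tc),\qquad F(x)=Mx+q_\varepsilon.$$

By Lemma 3.6, as $\varepsilon\downarrow0$,

$$\varepsilon^{-2}\theta_{p,t}\big(d+\varepsilon(s_tc+h)\big)\longrightarrow H_t(s_t+\langle c,h\rangle,\ B+Mh)$$

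in $C^2$ on a neighborhood of $h=0$. At $h=0$, the limit has a positive value, gradient $-\kappa_tc+Mg_t=0$, and a positive definite Hessian. Hence, for small $\varepsilon$, the function $\theta_{p,t}$ has a nondegenerate local minimizer whose value is positive and of order $\varepsilon^2$.

On the other hand, $q_\varepsilon\to-Md$, and $-Md\notin\overline\Omega$ because $\langle-Md,d\rangle<0$. So $\theta_{p,t}(0)=2\|(q_\varepsilon)_-\|^2$ has a positive limit. For small $\varepsilon$ we also have

$$t\|q_\varepsilon\|\le2t^3=2k_p^{-3/2}\mu^{3/2}.$$

This proves the theorem for $\tau=t$. For general $\tau$, take $q=(t/\tau)q_\varepsilon$ and apply (1.4). ∎

Our last result shows that the restriction to a level set in Theorem 3.5 is needed for nonlinear mappings. In it $F(0)=0$, so (1.5) holds for every weight.

**Theorem 3.10.** *Let $\overline\Omega$ be nonpolyhedral and $p>1$. There are $\mu>0$ and a $C^\infty$ function $f$ with $F=\nabla f\in\mathcal F_\mu$ and $F(0)=0$ such that, for every $\tau\in(0,1]$, the function $\theta_{p,\tau}$ has a nondegenerate local minimizer with positive value.*

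*Proof.* Use the second case of Lemma 3.7 with a fixed small $t$. Let $(a,b)=(d+\varepsilon s_tc,\varepsilon B)$, and let $(g_a,g_b)=\nabla G_{p,t}(a,b)$. By Lemma 3.6,

$$\varepsilon^{-1}(g_a,g_b)\to(-\kappa_tc,g_t).$$

For small $\varepsilon$, a small self-adjoint perturbation $M_1$ of $M_t$ therefore satisfies

$$g_a+M_1g_b=0,\qquad0<M_1<I.$$

Since $\langle d,B\rangle=\frac12\|d\|^2>0$, some self-adjoint positive definite operator maps $d$ to $B$. Perturbing it and multiplying by $\varepsilon$, we obtain a self-adjoint $M_0$ with

$$M_0a=b,\qquad0<M_0<I.$$

Fix such an $\varepsilon$. By (1.4), after replacing $(a,b)$ with $(ta,tb)$, these relations hold for the weight $1$. The function $G_{p,1}$ is smooth and positive near $(a,b)$, and $g_b\neq0$.

Choose a smooth function $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Using the standard logarithmic cutoff, define $\chi(0)=0$ and

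$$\chi(h)=\vartheta(\delta_1\log\|h\|)\Big(\tfrac12\langle h,(M_1-M_0)h\rangle+\langle g_b,h\rangle\|h\|^2\Big).$$

This function is smooth and supported in the open unit ball. Uniformly in $h$,

$$M_0+\nabla^2\chi=(1-\vartheta)M_0+\vartheta M_1+O(\delta_1).$$

Fix $\delta_1>0$ so small that $\mu I\le M_0+\nabla^2\chi\le I$ for some $\mu>0$.

The function

$$\eta^{-1}\Big[G_{p,\sigma}\big(a+\eta h,\ b+\eta(M_0h+\nabla\chi(h))\big)-G_{p,\sigma}(a,b)\Big]\tag{3.12}$$

extends smoothly to $\eta=0$. At $(\eta,\sigma)=(0,1)$ and for $h$ near $0$, it equals $\|g_b\|^2\|h\|^2+2\langle g_b,h\rangle^2$. By the implicit function theorem, there are $\eta_0>0$ and $\lambda>1$ such that (3.12) has a nondegenerate local minimizer in $\|h\|<1$ whenever $0<\eta\le\eta_0$ and $\lambda^{-1}\le\sigma\le1$. We may also assume that $G_{p,\sigma}$ is positive at the corresponding pair.

Fix $\eta\le\eta_0$ so small that the closed balls with centers $\lambda^ja$ and radii $\lambda^j\eta$, $j\ge0$, are disjoint and do not contain $0$. Put

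$$f(x)=\tfrac12\langle x,M_0x\rangle+\sum_{j\ge0}\lambda^{2j}\eta^2\,\chi\Big(\frac{\lambda^{-j}x-a}\eta\Big).$$

Then $f$ is smooth, $\mu I\le\nabla^2f\le I$ and $\nabla f(0)=0$.

Given $\tau\in(0,1]$, choose $j\ge0$ with $\sigma=\lambda^j\tau\in[\lambda^{-1},1]$. By (1.4), for $\|h\|<1$,

$$\theta_{p,\tau}\big(\lambda^j(a+\eta h)\big)=\lambda^{2j}G_{p,\sigma}\big(a+\eta h,\ b+\eta(M_0h+\nabla\chi(h))\big).$$

The minimizer of (3.12) therefore gives the required point. ∎

## 4. CONCLUDING REMARKS

Let $T_V(\mu)$ be the infimum of $\tau\|F(0)\|$ over all weights $\tau>0$ and all affine $F\in\mathcal F_\mu$ for which $\theta_{2,\tau}$ has a Clarke stationary point that is not a solution. On the orthant, $T_V(\mu)=\infty$ by [2]. On every nonpolyhedral symmetric cone, Theorems 3.5 and 3.9 give

$$10^{-5}\mu^{3/2}\le T_V(\mu)\le C_2\,\mu^{3/2}$$

for all sufficiently small $\mu$. The same bounds hold if one admits only self-adjoint linear parts, or counts only nondegenerate local minimizers. We have not tried to optimize the constants.

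Two questions remain open here. For $p\ne2$ we have proved only the upper bound on the safe weight, because Lemma 3.3 uses the identity $\alpha\beta+\beta\alpha=\phi^2$, which is special to $p=2$. We also do not know whether every weight is safe when $\mu$ is close to $1$.
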